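# How Robust Can a Fused Proficiency Estimate Be? A Dimension-Free Three-Quarters Law for Lipschitz Diagnosis Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Adaptive Testing (RAT) protects a proficiency estimate against guesses and slips by averaging several diverse estimates. We ask how far flipped responses can move this average, and how small the movement can be made. We fix the administered questions and allow any diagnosis model, convex or not, with Lipschitz logits on a compact proficiency set. We require an estimator to return the maximum likelihood estimate whenever the loss has quadratic growth with a prescribed constant, as the limit of RAT does.

When a fraction $\varepsilon$ of the responses is flipped, the limit of RAT can move by order $\varepsilon^{1/2}$. We prove that the optimal dimension-free order is $\varepsilon^{3/4}$. It is attained by running RAT on suitable soft responses, with a weight tuned to $\varepsilon$. The matching lower bound holds for monotone models of dimension at most $2/\varepsilon$. We also determine, up to absolute constants, every guarantee that can hold at all noise levels simultaneously. Finally, we show that no Lipschitz extension theorem for arbitrary maps on the Hamming cube can give the exponent $3/4$.

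**CCS CONCEPTS:** • Applied computing → E-learning.

**KEYWORDS:** computerized adaptive testing, cognitive diagnosis, sensitivity, Lipschitz extension

## 1 INTRODUCTION

Computerized Adaptive Testing (CAT) alternates between two components. **(1)** A **Cognitive Diagnosis Model (CDM)** turns the responses seen so far into a proficiency estimate. **(2)** A **selection algorithm** uses that estimate as its query to the question bank. An unstable estimate therefore damages both the reported score and the choice of the next question.

Zhuang et al. [22] proposed RAT as a remedy. It generates estimates that fit the responses while staying away from their own running mean, and outputs their average. Their theory expands the loss around the true proficiency, and their evidence on guesses and slips comes from simulations. Two situations show what a worst-case guarantee has to cover.

- **Example 1.** The responses point to one proficiency, and the loss grows at least quadratically away from it. We call such a response pattern *sharp*. Here we want to keep the Maximum Likelihood Estimate (MLE), and we call an estimator that does so *faithful*.
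- **Example 2.** The questions have several solutions, and distant proficiencies explain the responses almost equally well. One slip can now make the MLE jump. Here we want an estimate that changes gradually.

This raises our question: *how insensitive to guesses and slips can a faithful estimator be, and is RAT the best one?*

Let the logits be $G$-Lipschitz on a compact set, let $\lambda$ be the diversity weight of RAT, and put $R=G/\lambda$. The same $\lambda$ defines sharpness. For a fixed list of $t\ge5$ questions with a fraction $\varepsilon$ of flipped responses, we prove the following.

1. The limit of RAT is faithful. It can move by $R\sqrt\varepsilon$ already in two dimensions (Proposition 1).
2. A new faithful estimator, *Anchored RAT*, moves by at most $R\varepsilon^{3/4}$ in every dimension when tuned to $\varepsilon$ (Theorem 1).
3. Once the dimension may reach $2/\varepsilon$, no faithful estimator improves on this by more than a constant factor in the worst case. We also find the optimal order when a small deviation from the MLE is allowed (Theorem 2).
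4. The one-parameter Anchored RAT family attains, up to constants, every dimension-free trade-off between noise levels that faithful estimators can attain (Theorem 3).

Dimension-free bounds matter because a neural CDM has one coordinate per knowledge concept [21], and concepts can outnumber administered questions.

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Robust and Stable Estimation

Guessing can make a likelihood multimodal [19], and psychometricians have long down-weighted surprising responses [15]. For strongly convex losses, the standard stability argument gives sensitivity linear in $\varepsilon$ [3]. Without convexity, Soloff, Barber and Willett [20] show that bagging a bounded estimator at a fixed subsampling fraction gives dimension-free root-mean-square leave-one-out changes of order $t^{-1/2}$. Bagging need not be faithful.

Recent work studies trade-offs between stability and statistical accuracy [4], and the sensitivity of accurate Gaussian mean estimators [9]. Our guarantees instead concern every response pattern of a nonconvex model.

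### 2.2 Lipschitz Extension

A faithful estimator extends the MLE from the sharp patterns to all patterns. Extension is an established way of reducing sensitivity in differential privacy [18], and it gives the best earlier bounds we know for our problem. McShane's theorem [13] gives $R\sqrt d\,\varepsilon$ in dimension $d$. The theorems of Kirszbraun [12] and Minty [14] give $R\sqrt\varepsilon$. For one flipped response and $d\ge t$, these give no better than $Rt^{-1/2}$, whereas we obtain $Rt^{-3/4}$.

Johnson and Lindenstrauss [10] proved a fourth-root lower bound for extending maps from subsets of $\ell_1$ into Hilbert space. Obstructions based on cubes and Poincaré inequalities are also classical; see [11, 16]. Our lower bound uses that mechanism. Its new ingredient is a monotone CDM whose MLE realizes the obstruction.

## 3 PRELIMINARIES

### 3.1 Task Formalization

Fix $G,\lambda>0$ and $R=G/\lambda$. A *test* of length $t$ consists of a nonempty compact set $\Theta\subset\mathbb R^d$, of diameter $D$, and $G$-Lipschitz logits $\phi_1,\dots,\phi_t:\Theta\to\mathbb R$. Question $j$ is answered correctly with probability $1/(1+e^{-\phi_j(\theta)})$. This covers logistic item response models, with or without guess and slip parameters, and neural CDMs with Lipschitz logits. A test is *monotone* if every logit is nondecreasing in every coordinate.

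Norms without a subscript are Euclidean. On $\mathbb R^t$, write $\langle u,v\rangle_t=\frac1t\sum_j u_jv_j$, with norm $\|\cdot\|_t$. For hard or soft responses $z\in[0,1]^t$, the cross-entropy loss is

$$L_z(\theta)=\frac1t\sum_{j=1}^t\log\big(1+e^{\phi_j(\theta)}\big)-\langle z,\phi(\theta)\rangle_t .$$

It is $G$-Lipschitz in $\theta$. Let $\rho(y,y')$ be the fraction of positions where $y,y'\in\{0,1\}^t$ differ. Then $\|y-y'\|_t=\sqrt{\rho(y,y')}$, and $L_y-L_{y'}$ is $G\rho(y,y')$-Lipschitz.

**(1) Faithfulness.** A pattern $y\in\{0,1\}^t$ is *sharp* if some $\hat\theta(y)\in\Theta$ satisfies

$$L_y(\theta)\ge L_y(\hat\theta(y))+\frac\lambda2\|\theta-\hat\theta(y)\|^2\qquad\text{for all }\theta\in\Theta. \tag{1}$$

This point is the unique MLE. An estimator is any map $F:\{0,1\}^t\to\mathbb R^d$, and it may depend on the test. It is *$\eta$-faithful* if $\|F(y)-\hat\theta(y)\|\le\eta R$ for all sharp $y$, and *faithful* if this holds with $\eta=0$. A faithful estimator inherits the limit law of the MLE whenever the probability of a sharp pattern tends to one.

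**(2) Sensitivity.** For $\varepsilon\in\mathcal E=\{1/t,2/t,\dots,1\}$, define

$$\omega_F(\varepsilon)=\max\{\|F(y)-F(y')\|:\rho(y,y')\le\varepsilon\}.$$

Flipping responses in batches of $\varepsilon t$ shows that

$$\rho(y,y')\le\delta\quad\Longrightarrow\quad\|F(y)-F(y')\|\le\lceil\delta/\varepsilon\rceil\,\omega_F(\varepsilon). \tag{2}$$

Our upper bounds hold for every question list, so they apply at each step under any selection algorithm. They compare two sets of answers to the same questions. They do not track how a flipped answer changes later questions.

### 3.2 Analysis of the Problem

Starting from any $\theta_1\in\Theta$, RAT generates

$$\theta_{i+1}\in\arg\min_{\theta\in\Theta}\Big\{L_z(\theta)-\frac\lambda2\|\theta-c_i\|^2\Big\},\qquad c_i=\frac1i\sum_{k\le i}\theta_k. \tag{3}$$

We take global minimizers throughout. Compactness is needed, since on all of $\mathbb R^d$ this objective is unbounded below. Define

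$$\Phi(z,c)=\max_{\theta\in\Theta}\Big\{\frac\lambda2\|\theta-c\|^2-L_z(\theta)\Big\},\qquad C(z)=\arg\min_{c\in\mathbb R^d}\Phi(z,c).$$

The function $\Phi(z,c)-\frac\lambda2\|c\|^2$ is a maximum of affine functions of $(z,c)$. It is therefore **jointly convex**, whatever the CDM. In particular, $C(z)$ is unique.

**Lemma 1 (Limit of RAT).** *We have $\|c_m-C(z)\|\le D/\sqrt m$. If $y$ is sharp, then $C(y)=\hat\theta(y)$.*

*Proof.* Put $c=C(z)$. Projection onto the convex hull of $\Theta$ does not increase $\Phi(z,\cdot)$, so $c$ lies in that hull. Strong convexity gives $\Phi(z,c_i)\ge\Phi(z,c)+\frac\lambda2\|c_i-c\|^2$. The left side is attained at $\theta_{i+1}$. Using the same point to bound $\Phi(z,c)$ from below gives

$$\|\theta_{i+1}-c_i\|^2\ge\|\theta_{i+1}-c\|^2+\|c_i-c\|^2 .$$

Thus $(\theta_{i+1}-c)^\top(c_i-c)\le0$, and induction gives $\|\sum_{i\le m}(\theta_i-c)\|^2\le mD^2$.

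If $y$ is sharp, then $\Phi(y,\hat\theta)=-L_y(\hat\theta)$ by (1). Also $\Phi(y,c')\ge\frac\lambda2\|\hat\theta-c'\|^2-L_y(\hat\theta)$ for every $c'$. Hence $C(y)=\hat\theta$. □

For a constant loss, (3) is the enclosing-ball iteration of Bădoiu and Clarkson [2], and this is their convergence rate.

**Proposition 1 (Sensitivity of RAT).** *On every test, $\omega_C(\varepsilon)\le\sqrt{RD\varepsilon}$. If the test has a sharp pattern, this is at most $2R\sqrt\varepsilon$. For each $\varepsilon\in\mathcal E$, some test with $d=2$ and a sharp pattern has $\omega_C(\varepsilon)\ge R\sqrt\varepsilon$.*

*Proof.* See Appendix A.1. □

## 4 PROPOSED APPROACH

### 4.1 Motivation: Stable Predictions

Suppose that $y,y'$ are both sharp and $\rho(y,y')\le\varepsilon$. Adding their two inequalities (1) gives

$$\lambda\|\hat\theta-\hat\theta'\|^2\le\langle y-y',\phi(\hat\theta)-\phi(\hat\theta')\rangle_t . \tag{4}$$

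The right side is at most $G\varepsilon\|\hat\theta-\hat\theta'\|$, so $\|\hat\theta-\hat\theta'\|\le R\varepsilon$. The general bounds of Section 2.2 use only this consequence.

However, (4) also controls the estimate by a product of two changes. The change in responses has size $\sqrt\varepsilon$. The change in logits can be kept of order $\varepsilon$ even away from sharp patterns, because each logit is a scalar. This suggests the rate $(\varepsilon^{1/2}\cdot\varepsilon)^{1/2}=\varepsilon^{3/4}$.

To construct stable logits, let $r_y(\theta)$ be the least $r\ge0$ such that

$$L_y(\theta')\ge L_y(\theta)+\frac\lambda2\|\theta'-\theta\|^2-r\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta. \tag{5}$$

It is finite because $L_y$ is Lipschitz and $\Theta$ is bounded. In the manner of McShane [13], define the *anchor* of question $j$ by

$$p_j(y)=\inf_{\theta\in\Theta}\{\phi_j(\theta)+R\,r_y(\theta)\}. \tag{6}$$

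**Lemma 2.** *If $y$ is sharp, then $p(y)=\phi(\hat\theta(y))$. For all $y,y'$ and $j$, we have $|p_j(y)-p_j(y')|\le GR\,\rho(y,y')$.*

*Proof.* For sharp $y$, we have $r_y(\hat\theta)=0$. Taking $\theta'=\hat\theta$ in (5) and adding (1) gives $r_y(\theta)\ge\lambda\|\theta-\hat\theta\|$. Hence

$$\phi_j(\theta)+Rr_y(\theta)\ge\phi_j(\theta)+G\|\theta-\hat\theta\|\ge\phi_j(\hat\theta),$$

with equality at $\hat\theta$. For the second claim, the Lipschitz bound on $L_y-L_{y'}$ gives $|r_y-r_{y'}|\le G\rho(y,y')$ everywhere. □

### 4.2 New Formulation of Proficiency Estimation

Choose $a\in(0,1]$ and set $\gamma=a^2GR$. We optimize over the soft responses and the estimate together:

$$\min_{z\in[0,1]^t,\ c\in\mathbb R^d}\ J_y(z,c),\qquad J_y(z,c)=\Phi(z,c)-\langle z,p(y)\rangle_t+\frac\gamma2\|z-y\|_t^2 . \tag{7}$$

By the joint convexity noted above, $J_y$ is 1-strongly convex in the norm

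$$N(z,c)=\big(\gamma\|z\|_t^2+\lambda\|c\|^2\big)^{1/2}.$$

It therefore has a unique minimizer $(z,c)$. **Anchored RAT** is the estimator $F_a(y)=c$. Since $c=C(z)$, it is the ordinary RAT limit on corrected responses. The weight $a$ controls the correction.

- **Large $a$.** Departing from the observed responses is expensive, so their changes pass more directly to the estimate.
- **Small $a$.** The ensemble's average logits are pulled strongly towards the anchors, which amplifies changes in the anchors.
- **Balanced $a=\varepsilon^{1/4}$.** The two effects are equal at noise level $\varepsilon$.

> **Algorithm 1: Anchored RAT with $m$ estimates**
>
> **Initialize:** compute $p=p(y)$ and an MLE $\theta_0$. Set $c\leftarrow\theta_0$ and $\bar\phi\leftarrow\phi(\theta_0)$.
>
> **For** $i=1,\dots,m$:
> 1. Set $z\leftarrow y+(p-\bar\phi)/\gamma$, clipped coordinatewise to $[0,1]$.
> 2. Choose $\theta_i\in\arg\min_{\theta\in\Theta}\{L_z(\theta)-\frac\lambda2\|\theta-c\|^2\}$, preferring $\theta_{i-1}$ in a tie.
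> 3. Set $c\leftarrow\frac1i\sum_{k=1}^i\theta_k$ and $\bar\phi\leftarrow\frac1i\sum_{k=1}^i\phi(\theta_k)$.
>
> **Output:** $c$.

**Proposition 2.** *Algorithm 1 is faithful for every $m$. Its output is within $D\sqrt{(1+a^{-2})(1+\log m)/m}$ of $F_a(y)$.*

*Proof.* See Appendix A.2. □

**Time Complexity.** The algorithm solves $m$ problems of the form (3) and computes $t$ anchors. These are global optimization problems, and we make no polynomial-time claim for general CDMs.

## 5 CHARACTERIZATION OF ESTIMATION

### 5.1 Theoretical Analysis: Faithfulness, Stability and Optimality

Define the profiles

$$w_a(\varepsilon)=a\sqrt\varepsilon+\min\{\varepsilon/a,\sqrt\varepsilon\},\qquad 0<a\le1 .$$

**Theorem 1 (Faithfulness and Stability).** *On every test, $F_a$ is faithful. For all $\varepsilon\in\mathcal E$,*

$$\omega_{F_a}(\varepsilon)\le\frac R2\Big(a\sqrt\varepsilon+\frac\varepsilon a\Big)\qquad\text{and}\qquad\omega_{F_a}(\varepsilon)\le R\,w_a(\varepsilon).$$

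*In particular, $a=\varepsilon^{1/4}$ gives $\omega_{F_a}(\varepsilon)\le R\varepsilon^{3/4}$.*

*Proof.* Let $y$ be sharp, so that $p(y)=\phi(\hat\theta)$. Write $L_0$ for the loss at $z=0$. Inserting $\hat\theta$ into the maximum that defines $\Phi$ gives

$$\Phi(z,c)-\langle z,p(y)\rangle_t\ge\frac\lambda2\|c-\hat\theta\|^2-L_0(\hat\theta). \tag{8}$$

By (1), equality holds at $(y,\hat\theta)$. The last term of (7) vanishes there, so this pair minimizes $J_y$. Thus $F_a$ is faithful.

Now take any $y,y'$ with $\rho(y,y')\le\varepsilon$, with minimizers $(z,c)$ and $(z',c')$. Up to an additive constant, the data enter (7) only through $-\langle z,p(y)+\gamma y\rangle_t$. Adding the two strong convexity inequalities gives

$$\lambda\|c-c'\|^2+\gamma\|z-z'\|_t^2\le\big\langle z-z',\ p(y)-p(y')+\gamma(y-y')\big\rangle_t .$$

Put $u=\|z-z'\|_t\le1$. By Lemma 2, the right side is at most $u(GR\varepsilon+\gamma\sqrt\varepsilon)$. Dividing by $GR=\lambda R^2$ yields

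$$\frac{\|c-c'\|^2}{R^2}\le u\big(\varepsilon+a^2\sqrt\varepsilon\big)-a^2u^2 . \tag{9}$$

Maximizing over all real $u$ proves the first bound. Alternatively, $u\varepsilon\le\varepsilon$ and $u\sqrt\varepsilon-u^2\le\varepsilon/4$ give $\|c-c'\|\le R(1+a/2)\sqrt\varepsilon$. These two estimates together prove the second bound. □

For the converse, define the *recovery error*

$$e_F(\delta)=\max\{\|F(y')-\hat\theta(y)\|:\ y\text{ sharp},\ \rho(y,y')\le\delta\}.$$

**Lemma 3 (Hard Tests).** *Let $n$ be an integer with $1\le n\le t/5$, and let $0<\delta\le1/4$. There is a monotone test on a cube in $\mathbb R^{2n}$ such that, for every estimator $F$ and every $\varepsilon\in\mathcal E$ with $\varepsilon\ge1/(10n)$,*

$$\frac{R\sqrt\delta}{200}\le\frac{13\,\omega_F(\varepsilon)}{\sqrt\varepsilon}+2e_F(\delta). \tag{10}$$

*Proof.* See Section 6. □

Below, $\kappa$ denotes a positive absolute constant, and $\varepsilon/0=\infty$.

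**Theorem 2 (Optimality).** *Let $t\ge5$, $\varepsilon\in\mathcal E$ and $0\le\eta\le1/1600$. Put*

$$M=R\min\{\varepsilon^{3/4},\ \varepsilon/(4\eta)\}.$$

*Every test has an $\eta$-faithful estimator with $\omega_F(\varepsilon)\le M$. On some monotone test of dimension at most $2/\varepsilon$, every $\eta$-faithful estimator has $\omega_F(\varepsilon)\ge\kappa M$.*

*Proof. Upper bound.* Theorem 1 gives the first term. For the second, take $a=2\eta>0$, and replace $y$ by $(\frac12,\dots,\frac12)$ in the last term of (7). The term $a^2\sqrt\varepsilon$ then disappears from (9), so the sensitivity is at most $R\varepsilon/(2a)$.

For sharp $y$, the modified objective at $(y,\hat\theta)$ equals $\gamma/8-L_0(\hat\theta)$. By (8), its minimizer satisfies $\frac\lambda2\|c-\hat\theta\|^2\le\gamma/8$. Hence $\|c-\hat\theta\|\le aR/2=\eta R$.

*Lower bound.* Apply Lemma 3 with

$$n=\min\{\lfloor t/5\rfloor,\lfloor1/\varepsilon\rfloor\}\ge\frac1{10\varepsilon},\qquad\sqrt\delta=\max\{\varepsilon^{1/4}/2,\ 800\eta\}\le\frac12 .$$

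Write $W=\omega_F(\varepsilon)/R$. By (2), $e_F(\delta)/R\le\eta+(1+\delta/\varepsilon)W$. Since $2\eta\le\sqrt\delta/400$ and $\sqrt\varepsilon\le4\delta$, inequality (10) gives

$$\frac{\sqrt\delta}{400}\le\frac{15\sqrt\varepsilon+2\delta}{\varepsilon}\,W\le\frac{62\delta}{\varepsilon}\,W .$$

Thus $W\ge\varepsilon/(24800\sqrt\delta)$, as required. □

So the exponent $3/4$ does not depend on exact agreement with the MLE. It persists for deviations up to order $R\varepsilon^{1/4}$.

In practice the noise level may be unknown. Call $w:\mathcal E\to[0,\infty)$ *attainable* if every test of length $t$, in every dimension, has one faithful estimator with $\omega_F(\varepsilon)\le Rw(\varepsilon)$ for all $\varepsilon\in\mathcal E$.

**Theorem 3 (All Noise Levels).** *Let $t\ge5$. Every $w_a$ is attainable. Conversely, for every attainable $w$ there is an $a\in(0,1]$ such that $w\ge\kappa w_a$ on all of $\mathcal E$.*

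*Proof.* The first statement is Theorem 1. For the converse, put $\alpha=\min_{\varepsilon\in\mathcal E}w(\varepsilon)/\sqrt\varepsilon$, which is positive by Theorem 2. Apply Lemma 3 with $n=\lfloor t/5\rfloor$ at the minimizing noise level. Bound the recovery error by (2) at an arbitrary level $\varepsilon$. This gives

$$\frac{\sqrt\delta}{200}\le13\alpha+2\Big(1+\frac\delta\varepsilon\Big)w(\varepsilon)\qquad(0<\delta\le\tfrac14,\ \varepsilon\in\mathcal E).$$

Set $a=\min\{1/2,\,5200\alpha\}$. Then $w(\varepsilon)\ge a\sqrt\varepsilon/5200$. If $a=1/2$, we are done, since $w_a(\varepsilon)\le3a\sqrt\varepsilon$. Otherwise, every $\delta\in[a^2,1/4]$ has $13\alpha\le\sqrt\delta/400$, and therefore

$$w(\varepsilon)\ge\frac{\sqrt\delta}{800(1+\delta/\varepsilon)} .$$

For $\varepsilon\le a^2$, take $\delta=a^2$ to get $w(\varepsilon)\ge\varepsilon/(1600a)$. For $\varepsilon>a^2$, take $\delta=\min\{\varepsilon,1/4\}$ to get $w(\varepsilon)\ge\sqrt\varepsilon/3200$. Hence $w$ dominates a constant multiple of each term of $w_a$. □

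In particular, tuning is unavoidable. For fixed $K$ and $\beta>1/2$, the profile $K\varepsilon^\beta$ is not attainable once $t$ is large. Indeed, evaluating at $1/t$ would force $a\to0$. At the least $\varepsilon\in\mathcal E$ with $\varepsilon\ge a^2$, we would then need $K\varepsilon^\beta\ge\kappa\sqrt\varepsilon$ while $\varepsilon\to0$.

### 5.2 Relations to Other Methods

*5.2.1 Ensemble Learning.* Average loss minus a multiple of the variance also underlies Q-aggregation [5], where the goal is prediction risk. Our addition is to tie the ensemble's average logits to stable anchors. Randomization, as in bagging, cannot evade Theorem 2 when sensitivity and deviation from the MLE are measured in expectation. By Jensen's inequality, replacing the output by its mean increases neither.

*5.2.2 General Extension Methods.* Extending scalar coordinates first and then passing through a Hilbert space is an idea from the theory of Lipschitz 2-summing maps [7]. Convex formulas for Kirszbraun extensions appear in [1]. What improves the exponent here is the product inequality (4). Lipschitz continuity of the MLE alone is not enough.

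**Proposition 3.** *For all large $t$, there are a set $A\subset\{0,1\}^t$, a dimension $d$ and a map $f:A\to\mathbb R^d$ with $\|f(y)-f(y')\|\le\rho(y,y')$, such that every extension $F$ to $\{0,1\}^t$ has*

$$\omega_F(1/t)\ge\kappa\,t^{-2/3}(\log t)^{-1/3}.$$

*Proof.* See Appendix A.3. □

## 6 WORST-CASE TESTS

We now prove Lemma 3. As in Example 2, the hard questions have many solutions, and each solution requires a different set of concepts.

### 6.1 Setup

Write $d_H$ for Hamming distance. Let $\mathcal C\subset\{\pm1\}^n$ be a maximal set with pairwise distances greater than $\delta n$. Every point of $\{\pm1\}^n$ is then within $\delta n$ of $\mathcal C$. Put

$$h=\frac R{200}\sqrt{\frac\delta n},\qquad b=Gh\sqrt{\delta n},\qquad k=\Big\lfloor\frac t{5n}\Big\rfloor,$$

so that $t/10\le kn\le t/5$.

*Concepts.* Let $\Theta=[0,h]^{2n}$, with coordinates indexed by $(i,s)\in\{1,\dots,n\}\times\{\pm1\}$. For $x\in\mathcal C$, the profile $\theta^x$ equals $h$ at the coordinates $(i,x_i)$ and $0$ elsewhere. With positive parts taken coordinatewise, define

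$$u_x(\theta)=\big(b-G\|(\theta^x-\theta)_+\|\big)_+,\qquad\psi_{i,s}=\max_{x\in\mathcal C:\,x_i=s}u_x,$$

where an empty maximum is $0$. These functions are $G$-Lipschitz, nondecreasing and $[0,b]$-valued. The separation of $\mathcal C$ gives $u_{x'}(\theta^x)=0$ for $x'\ne x$. Hence

$$\psi_{i,x_i}(\theta^x)=b,\qquad\psi_{i,-x_i}(\theta^x)=0. \tag{11}$$

*Questions.* For each $(i,s)$, include $k$ easy questions with logit $\psi_{i,s}$ and $k$ hard questions with logit $\psi_{i,s}-b$. The remaining $t-4kn\ge t/5$ questions are *general*, with logit $5\lambda h\sum_{i,s}\theta_{i,s}$. Its Lipschitz constant is $5\lambda h\sqrt{2n}\le G$.

*Responses.* For any $x\in\{\pm1\}^n$, the pattern $y^x$ answers the questions of types $(i,x_i)$ correctly and all other questions wrongly. Thus

$$\rho(y^x,y^{x'})\le\frac{4\,d_H(x,x')}{5n}. \tag{12}$$

### 6.2 Codewords Give Sharp Patterns

Fix $x\in\mathcal C$ and $\theta\in\Theta$. Put

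$$U=\|(\theta^x-\theta)_+\|_1,\qquad V=\|(\theta-\theta^x)_+\|_1,\qquad E=\frac1n\sum_i\big[b-\psi_{i,x_i}(\theta)+\psi_{i,-x_i}(\theta)\big].$$

We first show that

$$U\le\frac{3hn}{2b}E. \tag{13}$$

Let $x'\in\mathcal C$ maximize $u_{x'}(\theta)$, with value $u$. Every summand of $E$ is at least $b-u$, and it is at least $b$ when $x_i'\ne x_i$. Therefore $E\ge\max\{b-u,\ b\,d_H(x,x')/n\}$.

If $u=0$, then $U\le hn\le hnE/b$. If $u>0$, then $(\theta^{x'}-\theta)_+$ has norm $(b-u)/G$ and at most $n$ nonzero coordinates. So

$$U\le h\,d_H(x,x')+\frac{\sqrt n\,(b-u)}G\le\frac{hn}b\big(1+\sqrt\delta\big)E,$$

which proves (13).

Next, compare the losses at $\theta$ and $\theta^x$. By (11), no easy or hard question has a smaller loss at $\theta$. A correctly answered hard question has a nonpositive logit, and a wrongly answered easy question has a nonnegative one. In both cases the slope of the loss has absolute value at least $1/2$. These questions therefore add at least $knE/(2t)\ge E/20$.

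The loss of a general question is convex in its logit, with slope in $[1/2,1]$ at $\theta^x$. Their share of the test lies in $[1/5,1]$, so they add at least $5\lambda h(V/10-U)$.

Since $b/(30hn)=20\lambda h/3$, inequality (13) gives

$$L_{y^x}(\theta)-L_{y^x}(\theta^x)\ge\frac53\lambda hU+\frac12\lambda hV\ge\frac{\lambda h}2\|\theta-\theta^x\|_1\ge\frac\lambda2\|\theta-\theta^x\|^2 .$$

Thus $y^x$ is sharp, with MLE $\theta^x$.

### 6.3 Comparing Opposite Patterns

Put $H(x)=F(y^x)$. Partition $\{1,\dots,n\}$ into at most $2/\varepsilon$ blocks, each of size at most $\lceil\varepsilon n\rceil$. Let $x^B$ be $x$ with block $B$ negated. By (12) and $1/n\le10\varepsilon$, negating a block flips a fraction at most $\frac45(\varepsilon+1/n)\le9\varepsilon$ of the responses. By (2), $\|H(x)-H(x^B)\|\le9\omega_F(\varepsilon)$.

For uniform $x$, the block form of Enflo's inequality [6] states that

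$$\mathbb E\|H(x)-H(-x)\|^2\le\sum_B\mathbb E\|H(x)-H(x^B)\|^2 .$$

To check it, expand $H(x)=\sum_S\hat H_S\prod_{i\in S}x_i$. The left side counts $4\|\hat H_S\|^2$ when $|S|$ is odd. The right side counts it once for each block with $|S\cap B|$ odd, and an odd set has such a block. A related block argument appears in [9].

Consequently, some $x$ has $\|H(x)-H(-x)\|\le13\omega_F(\varepsilon)/\sqrt\varepsilon$. Choose $v,v'\in\mathcal C$ within $\delta n$ of $x$ and $-x$, respectively. Then $d_H(v,v')\ge n/2$, so

$$\|\theta^v-\theta^{v'}\|=h\sqrt{2d_H(v,v')}\ge h\sqrt n=\frac{R\sqrt\delta}{200}.$$

By Section 6.2 and (12), both $\|H(x)-\theta^v\|$ and $\|H(-x)-\theta^{v'}\|$ are at most $e_F(\delta)$. The triangle inequality proves (10). □

## 7 CONCLUSION

For Lipschitz CDMs on a compact set and a fixed list of questions, the best dimension-free sensitivity of a faithful estimator has order $R\varepsilon^{3/4}$. RAT can move by $R\varepsilon^{1/2}$. Running it on anchored soft responses closes this gap and attains every possible trade-off between noise levels, up to constants.

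These are worst-case results, and we report no experiments. The constants in the lower bounds are not optimized, and the hard logits are not differentiable. The optimal rate for $d\ll1/\varepsilon$, the effect of additional smoothness, and the propagation of a slip through later question choices remain open.

## A PROOFS OF THE PROPOSITIONS

### A.1 Sensitivity of RAT

Let $c=C(y)$ and $c'=C(y')$, with $\rho(y,y')\le\varepsilon$. Strong convexity gives

$$\lambda\|c-c'\|^2\le[\Phi(y,c')-\Phi(y',c')]-[\Phi(y,c)-\Phi(y',c)].$$

Each bracket lies between the minimum and maximum of $L_{y'}-L_y$. The right side is therefore at most $G\varepsilon D$. If some pattern is sharp, then (1) and the Lipschitz bound place $\Theta$ within $2R$ of its MLE. Hence $D\le4R$.

For the lower bound, let $\ell(x)=\log(1+e^{Gx})-\log2$. Since $Gx/2\le\ell(x)\le Gx$ for $x\ge0$, the equation $\ell(x)=\lambda x^2/2$ has a least positive root $s\in[R,2R]$. Put $h=\sqrt{\varepsilon Rs}\le s$. Let $\Theta$ be the convex hull of $0$ and $(\pm\sqrt{s^2-h^2},h)$, and give every question the logit $G\|\theta\|$.

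The all-wrong pattern is sharp with MLE $0$, since $\ell(x)\ge\lambda x^2/2$ on $[0,s]$. After $\varepsilon t$ correct guesses, the loss becomes

$$L_{y'}(\theta)=\log2+\ell(\|\theta\|)-\lambda h^2\|\theta\|/s .$$

Put $q=(0,h)$. Every $\theta\in\Theta$ satisfies $q^\top\theta\ge h^2\|\theta\|/s$, so $\Phi(y',q)\le\frac\lambda2h^2-\log2$. Averaging the maximand over the two upper vertices gives, for every $c$,

$$\Phi(y',c)\ge\frac\lambda2\|c-q\|^2+\frac\lambda2h^2-\log2 .$$

Thus $C(y')=q$, and the estimate has moved by $h\ge R\sqrt\varepsilon$. □

### A.2 Finitely Many Estimates

If $y$ is sharp, then initially $c=\hat\theta$ and $\bar\phi=p$. Hence $z=y$, and (1) with the tie rule gives $\theta_i=\hat\theta$ at every step. This proves faithfulness.

Convergence follows from the follow-the-leader argument [8]. Write $v=(z,c)$ and $J_y=\max_\theta g_\theta$, where

$$g_\theta(v)=\frac\lambda2\|\theta-c\|^2-L_z(\theta)-\langle z,p\rangle_t+\frac\gamma2\|z-y\|_t^2 .$$

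Each $g_\theta$ is 1-strongly convex in $N$. Each difference $g_\theta-g_{\theta'}$ is affine and $B$-Lipschitz in $N$, where

$$B^2=\lambda D^2+G^2D^2/\gamma=\lambda D^2(1+a^{-2}).$$

Put $S_i=\sum_{k=1}^ig_{\theta_k}$ and $\bar g_i=S_i/i$, with $S_0=0$ and $\bar g_0=g_{\theta_0}$. The updates of $z$ and $c$ produce the minimizer $v_i$ of $\bar g_i$ over $[0,1]^t\times\mathbb R^d$. Step 2 ensures $g_{\theta_i}(v_{i-1})=J_y(v_{i-1})\ge\min J_y$.

Since $S_i=i\bar g_{i-1}+(g_{\theta_i}-\bar g_{i-1})$, strong convexity and the Lipschitz bound give

$$\min S_i\ge S_i(v_{i-1})-\frac{B^2}{2i}\ge\min S_{i-1}+\min J_y-\frac{B^2}{2i}.$$

At the minimizer $v^*$ of $J_y$, we also have

$$m\min J_y\ge S_m(v^*)\ge\min S_m+\frac m2N(v_m-v^*)^2 .$$

Summing the first inequality and combining it with the second gives $N(v_m-v^*)^2\le B^2(1+\log m)/m$. The claimed bound on the $c$-component follows. □

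### A.3 General Lipschitz Maps

We combine random hyperplane tessellations [17] with the use of nets on spheres from [10]. Put

$$d=\lfloor(t/\log t)^{2/3}\rfloor,\qquad r=\frac{100\,d\log t}{t}.$$

For large $t$, we have $d\ge2$ and $r\le1/4$. Let $\mathcal N$ be a maximal $r$-separated subset of the unit sphere, so that $|\mathcal N|\le(3/r)^d\le t^d$.

Take independent standard Gaussian vectors $g_1,\dots,g_t$, and set $Y(x)_j=\mathbf 1\{g_j^\top x>0\}$. For unit vectors $u,v$, each bit of $Y(u)$ and $Y(v)$ differs with probability between $\|u-v\|/\pi$ and $\|u-v\|/2$. By the Chernoff and union bounds,

$$\rho(Y(u),Y(v))\ge\frac{\|u-v\|}{2\pi}\qquad\text{for all }u,v\in\mathcal N,$$

except with probability at most $t^{2d}e^{-tr/(8\pi)}\le t^{-d}$.

Let $X$ be an independent standard Gaussian vector, and let $\nu(X)$ be a point of $\mathcal N$ nearest to $X/\|X\|$. By Markov's inequality, $\mathbb E_X\,\rho(Y(X),Y(\nu(X)))\le r$ with probability at least $1/2$. Fix vectors $g_j$ that satisfy both properties and define distinct hyperplanes.

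The map $Y(u)\mapsto u$ on $A=Y(\mathcal N)$ is well defined and $2\pi$-Lipschitz. Let $F$ extend it, and put $\omega=\omega_F(1/t)$. Then

$$\mathbb E\,\big\|F(Y(X))-X/\|X\|\big\|\le r+tr\omega .$$

Suppose that $tr\omega\le1/4$. Since $\|X\|$ is independent of the direction of $X$,

$$\mathbb E\,X^\top F(Y(X))\ge\tfrac12\mathbb E\|X\|\ge\sqrt d/4 .$$

On the other hand, $F\circ Y$ is constant on each cell of the hyperplane arrangement, and it jumps by at most $\omega$ across each facet. The Gaussian density $\varphi$ satisfies $x\varphi(x)=-\nabla\varphi(x)$, and its integral over each hyperplane is $1/\sqrt{2\pi}$. Applying the divergence theorem cell by cell gives

$$\mathbb E\,X^\top F(Y(X))\le t\omega/\sqrt{2\pi}.$$

Hence, in all cases, $\omega\ge\min\{1/(4tr),\ \sqrt d/(4t)\}$. Both terms have order $t^{-2/3}(\log t)^{-1/3}$. Dividing the map by $2\pi$ finishes the proof. □
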